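# UNSTABLE CONVEX EXTREMUM PROBLEMS IN REFLEXIVE SPACES CLOSE TO HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $q>2$ we construct a separable reflexive space, of cotype $q$ and of type $p$ for all $p<2$, in which no rule chooses a point from each convex polytope in the unit ball uniformly continuously. The construction starts from an arbitrary non-superreflexive space $Y$ and departs arbitrarily slowly from the quotients of finite-dimensional subspaces of $\ell_2(Y)$. We also construct reflexive spaces in which a uniformly continuous choice from all closed convex subsets of the ball is possible, but a Hölder choice is not.

---

Throughout, Banach spaces are real and nonzero, convex sets are nonempty, $B_E$ is the closed unit ball of $E$, and $\operatorname{haus}$ is the Hausdorff distance. The letter $C$ denotes absolute constants.

A **selector** in $E$ assigns a point $s(Q)\in Q$ to every closed convex $Q\subset B_E$. It is called **stable** if it is uniformly continuous in the Hausdorff distance. Any method that solves convex extremum problems uniformly continuously in the constraints gives a stable selector: apply it to the zero functional.

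The classical source of selectors is the uniformly convex functional, whose role in extremum problems goes back to Polyak [1]. Let $f$ be convex and Lipschitz on $B_E$, with
$$f(x)+f(y)-2f[(x+y)/2]\ge\|x-y\|^q,$$
and let $s(Q)$ minimize $f$ on $Q$. The midpoint of $s(Q)$ and $s(Q')$ is within $\operatorname{haus}(Q,Q')$ of both sets, so $s$ is Hölder of order $1/q$ (see also [2, 3]). By the theorems of James, Enflo and Pisier [4], such an $f$ exists for some $q$ exactly when $E$ is **superreflexive**, that is, has an equivalent uniformly convex norm.

The restriction to a ball is necessary in infinite dimension [5]. The closest negative result for a ball that I know is Kalton's subspace of $L_1$ whose ball is not an absolute uniform retract [6].

In [1] the sufficient conditions are accompanied by converse theorems, which show what the existence of a good functional imposes on the space. We ask the corresponding questions for arbitrary methods. Can uniform convexity be replaced by a weaker kind of closeness to Hilbert space? Can stability always be improved to Hölder stability?

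Let $\mathcal C(Y)$ be the class of quotients of finite-dimensional subspaces of $\ell_2(Y)$. It contains the Euclidean spaces and is closed under subspaces, quotients and finite $\ell_2$-sums. Let $d_n(E,Y)$ be the supremum, over subspaces of $E$ of dimension at most $n$, of the Banach–Mazur distance to $\mathcal C(Y)$.

**Theorem 1.** *Let $Y$ be non-superreflexive and let $1\le\kappa(n)\to\infty$. There are a separable reflexive space $E$ with $d_n(E,Y)=O(\kappa(n))$ and a number $c>0$ with the following property. For every $\varepsilon>0$ there is a finite family of convex polytopes $Q_v\subset B_E$ such that, whenever $\operatorname{dist}(x_v,Q_v)\le c$ for all $v$, some pair $v,w$ satisfies*
$$\operatorname{haus}(Q_v,Q_w)\le\varepsilon,\qquad \|x_v-x_w\|\ge c .$$
*In particular, $E$ has no stable selector.*

The functionals $\operatorname{dist}(\cdot,Q_v)$ show that the same happens under a fixed constraint. No rule minimizes all convex 1-Lipschitz functionals on $B_E$ to accuracy $c$ while depending on the functional uniformly continuously in the supremum norm.

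**Corollary.** *For every $q>2$ there is a separable reflexive space of cotype $q$ and of type $p$ for all $p<2$ which has no stable selector.*

By Kwapień's theorem, type 2 together with cotype 2 characterizes spaces isomorphic to Hilbert space. I do not know whether type exactly 2 is possible in the Corollary.

**Theorem 2.** *A space $Y$ is superreflexive if and only if every space $E$ with $d_n(E,Y)=O(\log\log n)$ has a stable selector.*

Thus superreflexivity is exactly the hypothesis under which stability survives slowly growing distortions of the finite-dimensional structure. The second question also has a negative answer.

**Theorem 3.** *Let $\omega\ge0$ be nondecreasing, with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. There is a separable reflexive space which has a stable selector, but in which no selector satisfies*
$$\|s(Q)-s(Q')\|\le \mathrm{const}\cdot\omega(\operatorname{haus}(Q,Q')),$$
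*even on polytopes.*

Taking $\omega(\varepsilon)=1/\log(2+1/\varepsilon)$ excludes all Hölder selectors.

For the proofs we construct invariant norms on an infinite tree and transfer them to finite graphs without short cycles. The transfer preserves the geometry of subspaces of bounded dimension. Instability then results from summing an inequality over the whole finite graph.

Let $F$ be the free group on $a,b$. Let $T$ be its Cayley tree, with edges $(u,ua)$ and $(u,ub)$, on which $F$ acts from the left. Let $Z$ be the space of finitely supported functions on the vertices, with unit vectors $e_u$. Put $y(B)=\sum_{u\in B}y(u)$ and $\sigma(y)=y(T)$. For a finitely supported function $\varphi$ on the edges, put
$$\partial\varphi=\sum_{(u,u')}\varphi(u,u')(e_{u'}-e_u).$$
A **branch** is a component of $T$ with one edge removed. An $F$-invariant norm $|\cdot|$ on $Z$ is called **$\delta$-admissible**, where $0<\delta\le1$, if for all $y$, $\varphi$ and all branches $B$
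$$|\sigma(y)|\le|y|\le\|y\|_1,\qquad |\partial\varphi|\le\|\varphi\|_2,\qquad \delta|y(B)|\le|y|. \tag{1}$$

We place the vertices of $T$ on a circle by the usual ping-pong construction. Take four disjoint closed arcs $I_s$, $s\in\{a^{\pm1},b^{\pm1}\}$, and a point $o$ outside them. Let $F$ act by orientation-preserving homeomorphisms so that $s$ maps the complement of $I_{s^{-1}}$ onto the interior of $I_s$. If the reduced word $u$ begins with $s$, then $uo\in I_s$. Hence $u\mapsto uo$ is injective, and after identifying $u$ with $uo$, *every branch is the set of vertices in an arc*.

**Lemma 1.** *If $Y$ is not superreflexive, then for some $\delta>0$ there is a $\delta$-admissible norm on $Z$ whose finite-dimensional subspaces are at uniformly bounded distance from $\mathcal C(Y)$.*

**Proof.** Some nonreflexive space is finitely representable in $Y$. The theorem of Brunel and Sucheston ([7]; see [8], Lemma 2.2 and Theorem 2.3) therefore gives a norm on finitely supported sequences with three properties: it is finitely representable in $Y$; it is unchanged by inserting zeros; and it does not increase when two consecutive terms are replaced by their sum. Normalize it by $\|(1)\|=1$ and put $\beta=\|(1,-1)\|\in(0,2]$.

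For a point $z$ of the circle which is not a vertex, let $\|y\|_z$ be the norm of the sequence of values of $y$, read around the circle from $z$. Then $|\sigma(y)|\le\|y\|_z\le\|y\|_1$.

Split this sequence into consecutive blocks $y_1,y_2$ with sums $\sigma_1,\sigma_2$. Since $\|(\sigma_1,\sigma_2)\|$ and $|\sigma_1+\sigma_2|$ are at most $\|y\|_z$, we have $\beta|\sigma_i|\le2\|y\|_z$. Consequently
$$\|y_1\|\le\|(y_1,\sigma_2)\|+|\sigma_2|\le(1+2/\beta)\|y\|_z,$$
and likewise for $y_2$. A change of $z$ interchanges two such blocks. So the invariant norm $\|y\|_\circ=\sup_z\|y\|_z$ is equivalent to each $\|\cdot\|_z$, and $\beta|y(B)|\le2\|y\|_\circ$ for branches $B$.

Put
$$|y|=\inf_\varphi\big(\|y-\partial\varphi\|_\circ+\|\varphi\|_2\big).$$
We have $\sigma(\partial\varphi)=0$, and $(\partial\varphi)(B)$ is, up to sign, a single value of $\varphi$. Thus (1) holds with $\delta=\beta/2$. The space $(Z,|\cdot|)$ is a quotient of the direct sum of $(Z,\|\cdot\|_\circ)$ and an inner product space. Lifting a finite $\frac12$-net of the unit sphere of a finite-dimensional subspace gives the assertion about $\mathcal C(Y)$. ∎

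The finite graphs will be the homology covers used by Arzhantseva, Guentner and Špakula [9]. Their edges are labelled by $a,b$, so every subtree lifts to $T$, uniquely up to the action of $F$. An admissible norm can therefore be evaluated on functions on a subtree.

**Lemma 2.** *For every $L\ge3$ there are a finite connected graph $\Gamma$ covered by $T$, with no cycle shorter than $L$, and a map of its vertices into a finite cube $\{0,1\}^m$, such that the graph distance $d(u,v)$ and the Hamming distance $h(u,v)$ coincide whenever either is less than $L$.*

**Proof.** By residual finiteness, $F$ has a finite quotient whose Cayley graph $\Gamma_0$ has no cycle shorter than $L$. Consider pairs consisting of a vertex and a set of edges of $\Gamma_0$. Let a step along an edge move the vertex and reverse the membership of that edge in the set. Let $\Gamma$ be a component of the resulting graph, and map each pair to its set of edges.

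A geodesic in $\Gamma$ of length less than $L$ projects to a simple path, so $h=d$ for its ends. Conversely, let $h(u,v)<L$. The symmetric difference of the two edge sets contains no cycle, and its boundary modulo 2 is the sum of the projections of $u$ and $v$. It is therefore a path between these projections, possibly empty. Its lift joins $u$ to $v$, so $d(u,v)<L$. ∎

The next lemma says that approximation by vectors of small support can be made almost linear. The proof is the energy increment argument of the regularity lemma [10]. Building norms from almost linear maps is familiar from the work of Kalton and Peck [11].

**Lemma 3.** *Let $\|\cdot\|_0$ be any Euclidean norm on $\mathbb R^\Gamma$, and let $N\ge2$ and $k_0\ge1$ be integers. There is a homogeneous map $\Omega:\mathbb R^\Gamma\to\mathbb R^\Gamma$ with*
$$\Omega e_u=e_u,\qquad \|\Omega x\|_0\le\|x\|_0,\qquad \|x-\Omega x\|_0\le\|x\|_0,$$
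*which has the following property. For any $x_1,\dots,x_N$ there are a set $S$ of at most $2N^{k_0}$ vertices, supporting all the $\Omega x_i$, and a linear map $P$ with values in $\mathbb R^S$, such that $P$ and $I-P$ are contractions and*
$$\|\Omega x_i-Px_i\|_0\le k_0^{-1/2}\|x_i\|_0 .$$

**Proof.** Let $\Pi_S$ be the orthogonal projection onto $\mathbb R^S$. Choose a set $S_k(x)$, depending only on the line through $x$, which minimizes $\|x-\Pi_Sx\|_0$ subject to $|S|\le N^k$. Denote the minimum by $r_k(x)$. Put $S_k=\bigcup_iS_k(x_i)$ and
$$\Omega x=\frac1{k_0}\sum_{k=0}^{k_0-1}\Pi_{S_k(x)}x,\qquad P=\frac1{k_0}\sum_{k=0}^{k_0-1}\Pi_{S_k},\qquad S=\bigcup_{k<k_0}S_k .$$
Since $S_k(x_i)\subset S_k$ and $|S_k|\le N^{k+1}$, the Pythagorean theorem gives
$$\|\Pi_{S_k}x_i-\Pi_{S_k(x_i)}x_i\|_0^2\le r_k(x_i)^2-r_{k+1}(x_i)^2 .$$
Sum over $k$ and use the convexity of the squared norm. The other assertions are immediate. ∎

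We now carry out the transfer.

**Theorem 4.** *Let $|\cdot|$ be $\delta$-admissible, and let $R,n$ be positive integers. There is a finite-dimensional space $X$ such that:*

a) *$X$ is within distance $9\sqrt{3R}$ of a Euclidean space;*

b) *every subspace of $X$ of dimension at most $n$ is within distance $C$ of a subspace of a finite $\ell_2$-sum of copies of $(Z,|\cdot|)$;*

c) *there is a finite family of polytopes $Q_v\subset B_X$ such that, whenever $\operatorname{dist}(x_v,Q_v)\le\delta/1000$ for all $v$, some pair satisfies $\operatorname{haus}(Q_v,Q_w)\le2/R$ and $\|x_v-x_w\|\ge\delta/1000$.*

**Proof.** Put $\lambda=\sqrt{3R}$ and $\rho=1-\lambda^{-2}$. Choose integers in the following order:
$$N\ge\max\{100\lambda^4,(40\lambda)^n\},\qquad k_0\ge10^4\lambda^4,\qquad M=N^{k_0+1},$$
$$D\ge6R\ \text{ with }\ \rho^D\le(1000M^3\lambda^3)^{-1},\qquad L=M^2D .$$
Take $\Gamma$ from Lemma 2. The kernel $\rho^h$ on the cube is a tensor product of positive definite matrices, so
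$$\|x\|_0^2=\sum_{u,v}\rho^{h(u,v)}x(u)x(v)$$
defines a Euclidean norm on $\mathbb R^\Gamma$.

For adjacent $v,w$ put $g_{vw}(x)=(e_v-\rho e_w,x)_0/(1-\rho^2)$. Direct calculation gives
$$|g_{vw}(x)|\le\lambda\|x\|_0,\qquad g_{vw}(e_u)=\begin{cases}\rho^{h(u,v)},&h(u,w)=h(u,v)+1,\\0,&h(u,w)=h(u,v)-1.\end{cases} \tag{2}$$

*Norms on small sets.* Call a set $S$ of vertices **small** if $|S|\le M$. Let $W(S)$ be the union of $S$ and all geodesics of length at most $D$ between its points. These geodesics are unique, so $W(S)$ has fewer than $L$ edges and is a forest.

Retain each edge of $\Gamma$ independently with probability $\rho$. Then $W(S)$ breaks into subtrees $\Delta$, which we call **clusters**. For $x\in\mathbb R^S$ put
$$n_S(x)^2=\mathbb E\sum_\Delta|x1_\Delta|^2,\qquad m_S(x)^2=\mathbb E\sum_\Delta\sigma(x1_\Delta)^2 .$$

Root each component of $W(S)$. Let $\phi(u)$ be the sum of $x$ over $u$ and those of its descendants which lie in its cluster. The variable $\phi(u)$ is independent of the edge above $u$, and $u$ is the top of its cluster with probability at least $1-\rho$. Hence
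$$m_S(x)^2\ge\lambda^{-2}\,\mathbb E\sum_u\phi(u)^2 .$$
For a cluster with top $t$ we have
$$x1_\Delta=\phi(t)e_t+\sum_{u\in\Delta\setminus\{t\}}\phi(u)(e_u-e_{\mathrm{parent}(u)}).$$
By (1), this gives $|x1_\Delta|^2\le2\sum_{u\in\Delta}\phi(u)^2$. Since degrees are at most 4, it also gives $\|x1_\Delta\|_2^2\le10\sum_{u\in\Delta}\phi(u)^2$. Therefore
$$m_S\le n_S\le\sqrt2\,\lambda m_S,\qquad \|x\|_1^2\le10M\lambda^2m_S(x)^2. \tag{3}$$

Points $u,v\in S$ lie in one cluster with probability $\rho^{h(u,v)}$ if $d(u,v)\le D$. Otherwise both this probability and $\rho^{h(u,v)}$ are at most $\rho^D$. Thus
$$\big|m_S(x)^2-\|x\|_0^2\big|\le\rho^D\|x\|_1^2\le\tfrac12m_S(x)^2,$$
and so
$$\tfrac12\|x\|_0\le n_S(x)\le2\lambda\|x\|_0,\qquad\|x\|_1^2\le20M\lambda^2\|x\|_0^2. \tag{4}$$

Let $S\subset S'$ be small. Outside an event of probability at most $M^2\rho^D$, every retained simple path in $W(S')$ between points of $S$ has length at most $D$. Such a path is a geodesic and lies in $W(S)$. In that case the two systems of clusters partition $S$ in the same way, and the lifts of the parts agree up to translation. Hence $|n_S(x)^2-n_{S'}(x)^2|\le M^2\rho^D\|x\|_1^2$, and (3) gives
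$$\tfrac12n_S(x)\le n_{S'}(x)\le2n_S(x),\qquad x\in\mathbb R^S. \tag{5}$$

Suppose that $v,w\in S$ are adjacent. Lift the cluster $\Delta$ of $v$ together with the edge $vw$, and let $B$ be the branch on the side of $v$. The functionals $x\mapsto\mathbb E\,(x1_\Delta)(B)$ and $g_{vw}$ agree on $e_u$ for $u\in S$ with $d(u,v)\le D$. For the other $u\in S$ both values lie in $[0,\rho^D]$. By (1) and (3),
$$|g_{vw}(x)|\le\delta^{-1}n_S(x)+\rho^D\|x\|_1\le2\delta^{-1}n_S(x),\qquad x\in\mathbb R^S. \tag{6}$$

*The norm on the whole space.* Take $\Omega$ from Lemma 3 and put
$$\Phi(x)^2=n_{\operatorname{supp}\Omega x}(\Omega x)^2+\lambda^2\|x-\Omega x\|_0^2 .$$
Given at most $N$ vectors $x_i$, take the corresponding $S$ and $P$ and put
$$\Phi_P(x)^2=n_S(Px)^2+\lambda^2\|x-Px\|_0^2 .$$
Then $\Phi_P$ is a norm, and $(\mathbb R^\Gamma,\Phi_P)$ is isometric to a subspace of a finite $\ell_2$-sum of copies of $(Z,|\cdot|)$. By (4), both $\Phi$ and $\Phi_P$ lie between $\frac13\|\cdot\|_0$ and $3\lambda\|\cdot\|_0$.

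Replacing $Px_i$ by $\Omega x_i$ in $\Phi_P(x_i)$ changes it by at most
$$3\lambda\|Px_i-\Omega x_i\|_0\le\frac3{100\lambda}\|x_i\|_0 . \tag{7}$$
Together with (5), this yields
$$\tfrac13\Phi(x_i)\le\Phi_P(x_i)\le3\Phi(x_i). \tag{8}$$

Let $X$ be $\mathbb R^\Gamma$, normed by the Minkowski functional of $\operatorname{conv}\{\Phi\le1\}$. Then $\frac13\|x\|_0\le\|x\|\le3\lambda\|x\|_0$, which proves a).

To compare $\|\cdot\|$ with $\Phi$ we use Maurey's sampling argument. Let $x$ be a convex combination of vectors with $\Phi\le1$. Sampling them independently, we find $N-1$ of them whose mean $\bar x$ satisfies $\|x-\bar x\|_0\le3/\sqrt{N-1}$. Apply (8) to these vectors and $x$:
$$\Phi(x)\le3\Phi_P(x)\le3\big(3+9\lambda/\sqrt{N-1}\big)\le12 .$$
Hence
$$\tfrac1{12}\Phi(x)\le\|x\|\le\Phi(x). \tag{9}$$

In a subspace of dimension at most $n$, choose a $1/(18\lambda)$-net of the Euclidean unit sphere with at most $N$ points, and take the corresponding $P$. By (8) and (9), the norms $\|\cdot\|$ and $\Phi_P$ are comparable on the net, with absolute constants. Each is at least $\frac13$ on the sphere and changes by at most $\frac16$ on passing to the nearest point of the net. This proves b).

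*The polytopes.* We have $\|e_u\|\le\Phi(e_u)=1$. Apply (6) to $\Omega x$ with $S=\operatorname{supp}\Omega x\cup\{v,w\}$, and apply (2) to $x-\Omega x$. By (5) and (9),
$$|g_{vw}(x)|\le5\delta^{-1}\Phi(x)\le60\delta^{-1}\|x\|. \tag{10}$$
For each vertex $v$ put
$$Q_v=\Big\{x\ge0:\ \sum_ux(u)=1,\ \ \sum_ux(u)\,d(u,v)\le R\Big\}\subset B_X .$$
If $w$ is adjacent to $v$ and $x\in Q_v$, then $(Rx+e_w)/(R+1)\in Q_w$. So $\operatorname{haus}(Q_v,Q_w)\le2/R$.

Let $\psi_v=\sum_{w\sim v}(g_{vw}-g_{wv})$ and $r=d(u,v)$. If $1\le r\le D$, then three neighbours of $v$ are farther from $u$ and one is nearer. By (2),
$$\psi_v(e_u)=3\rho^r-\rho^{r-1}\ge2-r/R .$$
The bound $2-r/R$ also holds for $r=0$, where the value is 4, and for $r>D\ge6R$, where the value is at least $-4$. Thus $\psi_v\ge1$ on $Q_v$. By (10), $\psi_v(x_v)\ge\frac12$ if $\operatorname{dist}(x_v,Q_v)\le\delta/1000$.

Since $\Gamma$ has $2|\Gamma|$ edges, summation gives
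$$\frac{|\Gamma|}2\le\sum_v\psi_v(x_v)=\sum_{\text{edges }vw}(g_{vw}-g_{wv})(x_v-x_w)\le\frac{240|\Gamma|}\delta\max_{v\sim w}\|x_v-x_w\|.$$
This proves c). ∎

**Proof of Theorem 1.** Take the norm of Lemma 1. Choose $n_k$ so that $\kappa(n)\ge9\sqrt{3k}$ for $n>n_k$. Let $X_k$ be given by Theorem 4 with $R=k$ and $n=n_k$, and let $E$ be the $\ell_2$-sum of the $X_k$. This space is separable and reflexive.

The projection onto $X_k$ of a subspace of dimension at most $n$ is within distance $O(\kappa(n))$ of $\mathcal C(Y)$, uniformly in $k$. This follows from b) if $n\le n_k$, and from a) otherwise. The subspace embeds with distortion at most 2 in the $\ell_2$-sum of finitely many of its projections. Hence $d_n(E,Y)=O(\kappa(n))$. The projections onto the $X_k$ are contractions, so c) gives the remaining assertion with $c=\delta/1000$. ∎

**Proof of the Corollary.** Fix $2<q_0<q$. Pisier and Xu [12] constructed a nonreflexive space $Y$ of type 2 and cotype $q_0$. By Pisier's $K$-convexity theorem [13], $Y^*$ has type $q_0/(q_0-1)$. Type passes to subspaces, quotients and $\ell_2$-sums. So the members of $\mathcal C(Y)$ have type 2 and, by duality, cotype $q_0$, with uniform constants.

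Apply Theorem 1 with $\kappa(n)=\log(n+2)$. Suppose that $E$ fails to have some type $p<2$, or fails to have cotype $q$. By the Maurey–Pisier theorem [14], it then contains the spaces $\ell_r^n$ uniformly, for some $r<2$ or some $r\ge q$. Their type 2 or cotype $q_0$ constants grow as a power of $n$, which contradicts $d_n(E,Y)=O(\log n)$. ∎

**Proof of Theorem 2.** If $Y$ is not superreflexive, apply Theorem 1.

If $Y$ is superreflexive, then $\ell_2(Y)$ has an equivalent norm with modulus of convexity of some power type $q$ [4], and subspaces and quotients inherit this modulus. Consider in the unit ball of such a space a dyadic tree in which each point is the midpoint of two children at least $\tau$ apart. One child exceeds its parent in norm by $\mathrm{const}\cdot\tau^q$, so the height of the tree is $O(\tau^{-q})$.

If $E$ were not superreflexive, James's theorem [4] would give such trees in $B_E$, of every height $m$, with a fixed $\tau$. A tree of height $m$ spans at most $2^m$ dimensions. Hence $m=O(d_{2^m}(E,Y)^q)=O((\log m)^q)$, which is impossible. So $E$ is superreflexive and has a Hölder selector. ∎

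For Theorem 3 we apply Theorem 4 with $\delta$ tending to zero, and we must then produce a selector. Its source will be a monotone operator. This requires a particular family of admissible norms, modelled on the interpolation spaces of Pisier and Xu [12].

Let $U$ range over the right-continuous step functions on the circle whose jumps are at vertices, and let $dU\in Z$ be the vector of jumps. Put
$$J_k(U)=\max\{2^k\|U\|_\infty,\ 2^{-k}\|dU\|_1\},\qquad [U]=\inf\Big(\sum_{k\in\mathbb Z}J_k(U_k)^3\Big)^{1/3},$$
where the infimum is over finite decompositions $U=\sum U_k$. For $0<\delta\le1$ put
$$|y|_\delta=\inf\big\{\delta[U]+\|z\|_1+\|\varphi\|_2:\ y=dU+z+\partial\varphi\big\}.$$
Branches correspond to arcs, so $|dU(B)|\le2^{1-|k|}J_k(U)$ for every $k$. It follows that $|dU(B)|\le6[U]$, and that $|\cdot|_\delta$ is $(\delta/6)$-admissible.

A vector $y$ with $\sigma(y)=0$ equals $dU$ for some $U$ with $J_0(U)\le\|y\|_1$. Therefore
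$$|z|_\delta\le|\sigma(z)|+2\delta\|z\|_1,\qquad z\in Z. \tag{11}$$

We shall use three times the following **separation principle**: a family of continuous affine inequalities on a compact convex set has a common solution if every finite convex combination of them has a solution. The use of reversible chains as the dual objects follows Ball [15].

**Lemma 4.** *For every $0<\tau<1$ there are $\delta(\tau)>0$ and $K=K(\tau)\ge1$ with the following property. For each $\delta\le\delta(\tau)$ there is an $F$-equivariant map $A$ from $(Z,|\cdot|_\delta)$ to its dual such that $\|Ay\|\le K|y|_\delta$ and*
$$(Ay-Az,\,y-z)\ge|y-z|_\delta^2-\tau\big(|y|_\delta^2+|z|_\delta^2\big).$$

**Proof.** Let $(i,j,\gamma)$ be a finitely valued random triple, where $i,j$ are indices and $\gamma\in F$, with the same law as $(j,i,\gamma^{-1})$. For a family $f_i$ in a space on which $F$ acts, put
$$(\mathsf Pf)_i=\mathbb E(\gamma f_j\mid i),\qquad\nabla f=f_i-\gamma f_j,\qquad \mathsf M=\frac1t\sum_{r=0}^{t-1}\mathsf P^r .$$
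Here $t=2^{18s}$ and $s$ is a positive integer. The operator $\mathsf P$ is a contraction in $L_p$ for every invariant seminorm. Hence $\|(1-\mathsf P)\mathsf M\|\le2/t$ and $\|\nabla\mathsf M\|\le2$.

For an inner product norm we have $\mathbb E\|\nabla f\|^2=2\,\mathbb E(f,f-\mathsf Pf)$. In that case $\|\nabla\mathsf M\|\le2t^{-1/2}$ in $L_2$.

We next estimate $\nabla\mathsf M$ for the seminorm $[\,\cdot\,]$. Fix $k$, let the $f_i$ be step functions, and put $U=\mathsf Mf$ and $\ell=\mathsf M|df|$. Then $|dU|\le\ell$ pointwise. Define the invariant trilinear form
$$\Psi(U,U';\ell)=\sum_u\ell(u)\big(U(u-)U'(u-)+U(u)U'(u)\big).$$
Put $V=\nabla U$. Expanding, and using the symmetry of the triple, we get
$$\mathbb E\Psi(V,V;\ell_i)=2\,\mathbb E\Psi(U,U-\mathsf PU;\ell)-\mathbb E\Psi(U,U;\ell-\mathsf P\ell).$$
By Hölder's inequality the right side is at most $12\,t^{-1}2^{-k}\,\mathbb EJ_k(f)^3$. By symmetry, the same bound holds with $\gamma\ell_j$ in place of $\ell_i$.

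Put $\alpha=J_k(V)$ and $\zeta=2^k\|d(V^3)\|_1$. Since $|x^3-y^3|\le\frac32(x^2+y^2)|x-y|$ and $|dV|\le\ell_i+\gamma\ell_j$, we have
$$\mathbb E\zeta\le36t^{-1}\mathbb EJ_k(f)^3,\qquad\zeta\le3\alpha^3,\qquad\mathbb E\alpha^3\le8\,\mathbb EJ_k(f)^3 .$$
If $\alpha>0$, let $V'$ be the truncation of $V$ at the levels $\pm H$, where $H=2^{-k-2s}\alpha$, and let $V''=V-V'$. If $\alpha=0$, put $V'=V''=0$. In the first case $\|dV''\|_1\le\|d(V^3)\|_1/(3H^2)$, so in both cases
$$J_{k+s}(V')\le2^{-s}\alpha,\qquad J_{k-s}(V'')^3\le2^{-3s}\alpha^3+2^{15s}\zeta .$$

Apply this to each term of nearly optimal decompositions of the $f_i$, and sum over $k$. It follows that $\nabla\mathsf M$ has norm at most $C2^{-s}$ in $L_3$ for $[\,\cdot\,]$. Marcinkiewicz interpolation with the bound in $L_1$ gives the bound $C2^{-3s/4}$ in $L_2$.

Now let $f_i\in Z$, and decompose each $f_i$ as in the definition of $|\cdot|_\delta$. The maps $d,\partial,\sigma$ commute with $\nabla\mathsf M$. The two bounds just obtained, together with (11), give $\|\nabla\mathsf M\|\le C(2^{-3s/4}+\delta)$ in $L_2$ for $|\cdot|_\delta$. Also $\|f-\mathsf Mf\|_{L_2}\le t\|f-\mathsf Pf\|_{L_2}$. Choosing $s$ large and $\delta(\tau)$ small, we obtain
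$$\mathbb E|\nabla f|_\delta^2\le\tau\,\mathbb E|f|_\delta^2+K^2\,\mathbb E|f-\mathsf Pf|_\delta^2, \tag{12}$$
where $K$ depends only on $\tau$.

Let $w(i,j,\gamma)=w(j,i,\gamma^{-1})\ge0$ be finitely many weights. Put
$$w_i=\sum_{j,\gamma}w(i,j,\gamma),\qquad b_i=\sum_{j,\gamma}w(i,j,\gamma)(f_i-\gamma f_j),$$
and discard the indices with $w_i=0$. By adding loops $(i,i,1)$ we may raise $w_i$ to any $\pi_i\ge w_i$. Then (12) reads
$$\sum w|\nabla f|_\delta^2\le\sum_i\big(\tau\pi_i|f_i|_\delta^2+K^2|b_i|_\delta^2/\pi_i\big).$$
Take $\pi_i=w_i+K|b_i|_\delta/|f_i|_\delta$, letting $\pi_i\to\infty$ if $f_i=0$. This gives
$$\sum w|\nabla f|_\delta^2\le\tau\sum_iw_i|f_i|_\delta^2+2K\sum_i|f_i|_\delta|b_i|_\delta . \tag{13}$$

The group $F$ is torsion-free, so it acts freely on $Z\setminus\{0\}$. The equivariant maps with $\|Ay\|\le K|y|_\delta$ therefore form a product of weak* compact balls, one for each orbit representative $f_i$. A convex combination of the required inequalities can be written with symmetric weights $w$. Its left side is then $2\sum_i(Af_i,b_i)$, whose maximum over $A$ is $2K\sum_i|f_i|_\delta|b_i|_\delta$. By (13), the separation principle applies. ∎

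A pair $(\xi,\xi')$ of finitely valued random vectors is called **exchangeable** if it has the same law as $(\xi',\xi)$. An operator $A:B_E\to E^*$ is called **uniformly monotone** if $(Ax-Ay,x-y)\ge\theta(\|x-y\|)$, where $\theta$ is nondecreasing and $\theta(r)>0$ for $r>0$.

**Lemma 5.** *Let $E$ be reflexive. Suppose that for every $\tau>0$ there is $K_1$ such that all exchangeable pairs in $B_E$ satisfy*
$$\mathbb E\|\xi-\xi'\|^2\le\tau+K_1\|\xi-\mathbb E(\xi'\mid\xi)\|_{L_2}. \tag{14}$$
*Then $B_E$ carries a bounded uniformly monotone operator, and $E$ has a stable selector.*

**Proof.** Fix $r>0$, and call a pair $x,y$ long if $\|x-y\|\ge r$. For symmetric weights $w_{xy}\ge0$ on a finite subset of $B_E$, put
$$a_x=\sum_{y:\ \|x-y\|\ge r}w_{xy},\qquad b_x=\sum_yw_{xy}(x-y).$$
Take $K_1$ corresponding to $\tau=r^2/100$, and choose $0<\eta\le r/2$ with $K_1\eta\le r^2/100$. We claim that $\sum\|b_x\|\ge\eta\sum a_x$.

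Suppose not. After scaling the weights so that $\sum a_x=\frac12$, we can choose a positive probability vector $\pi$ with $\pi_x\ge a_x+\|b_x\|/\eta$. Let $\xi_t$ be the stationary reversible chain with jump rates $w_{xy}/\pi_x$, and put $\mu_t(x)=\mathbb E(\xi_t\mid\xi_0=x)$. Then $\|\mu_t(x)-x\|\le\eta t$. Long jumps occur at rate at most 1, so their number during $[0,1]$ has second moment at most 2.

For each long pair choose a unit functional $c_{xy}$ with $(c_{xy},y-x)\ge r$. Let $G$ be the sum of these functionals over the long jumps $x\to y$ during $[0,1]$. By the Markov property and reversibility,
$$\mathbb E(G,\xi_1-\xi_0)=\int_0^1\sum_{\text{long}}w_{xy}\big(c_{xy},\,\mu_{1-t}(y)-\mu_t(x)\big)\,dt\ge\frac{r-\eta}2\ge\frac r4 .$$
Since $\mathbb E\|G\|^2\le2$, we get $\mathbb E\|\xi_1-\xi_0\|^2\ge r^2/32$. This contradicts (14) and proves the claim.

We have $\sum w_{xy}(Ax-Ay,x-y)=2\sum(Ax,b_x)$ for every map $A$. The claim and the separation principle therefore give a monotone $A_r:B_E\to B_{E^*}$ with $(A_rx-A_ry,x-y)\ge\eta$ on long pairs. The operator $A=\sum_{j\ge1}2^{-j}A_{1/j}$ is uniformly monotone and bounded by 1.

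Let $Q\subset B_E$ be closed and convex, hence weakly compact. As in the Debrunner–Flor lemma [16], there is $s(Q)\in Q$ with $(Ay,y-s(Q))\ge0$ for all $y\in Q$. Indeed, a convex combination of these inequalities with weights $\alpha_i$ is satisfied by $x=\sum\alpha_iy_i$, because
$$\sum_i\alpha_i(Ay_i,y_i-x)=\tfrac12\sum_{i,j}\alpha_i\alpha_j(Ay_i-Ay_j,y_i-y_j)\ge0 .$$

Let $\operatorname{haus}(Q,Q')<\varepsilon$, and put $x=s(Q)$ and $z=s(Q')-x$. By convexity there are $y\in Q$ within $\varepsilon$ of $x+z/3$, and $y'\in Q'$ within $\varepsilon$ of $x+2z/3$. Then $(Ay,z/3)\ge-\varepsilon$ and $(Ay',z/3)\le\varepsilon$. Consequently
$$\theta(\|y'-y\|)\le(Ay'-Ay,y'-y)\le6\varepsilon,\qquad\|z\|\le3\|y'-y\|+6\varepsilon . \tag{15}$$
Thus $s$ is stable. ∎

**Proof of Theorem 3.** Choose integers $R_k\ge k$ with $\omega(2/R_k)\le k^{-2}$. Let $X_k$ be the space constructed in the proof of Theorem 4 from the norm $|\cdot|_{1/k}$, with $R=R_k$ and $n=1$. Let $E$ be the $\ell_2$-sum of the $X_k$.

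By c), every selector has values at least $1/(6000k)$ apart on some two polytopes at distance at most $2/R_k$. This excludes the modulus $\mathrm{const}\cdot\omega$. It remains to verify (14).

Fix $0<\tau<1$ and $K=K(\tau)$. Consider $X=X_k$ with $1/k\le\delta(\tau)$, and use the notation of the proof of Theorem 4. With $A$ from Lemma 4, a small set $S$, and $y,z\in\mathbb R^S$, put
$$a_S(y,z)=\mathbb E\sum_\Delta\big(A(y1_\Delta),\,z1_\Delta\big).$$
By equivariance this does not depend on the lifts of the clusters. It is linear in $z$, and $|a_S(y,z)|\le Kn_S(y)n_S(z)$. By the argument for (5) and by (4), enlarging $S$ to another small set changes $a_S(y,z)$ by at most
$$2KM^2\rho^D\|y\|_1\|z\|_1\le K\lambda^{-1}\|y\|_0\|z\|_0 . \tag{16}$$

Write $\Omega'x=x-\Omega x$. For $x,x'\in X$ and $S=\operatorname{supp}\Omega x\cup\operatorname{supp}\Omega x'$, define
$$\Lambda(x,x')=a_S(\Omega x,\Omega x-\Omega x')+\lambda^2(\Omega'x,\Omega'x-\Omega'x')_0 .$$
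By Lemma 4, (5) and (9),
$$\Lambda(x,x')+\Lambda(x',x)\ge n_S(\Omega x-\Omega x')^2+\lambda^2\|\Omega'x-\Omega'x'\|_0^2-C\tau(\|x\|^2+\|x'\|^2).$$
Apply (5) and (7)–(9) to the three vectors $x$, $x'$, $x-x'$. This gives
$$\|x-x'\|^2\le72\big(\Lambda(x,x')+\Lambda(x',x)\big)+C(\tau+\lambda^{-2})(\|x\|^2+\|x'\|^2). \tag{17}$$

Next let $x'_1,\dots,x'_{N-2}$ have mean $\bar x$. Take $S$ and $P$ from Lemma 3 for these vectors together with $x$ and $x-\bar x$. The linear functional
$$l(z)=a_S(\Omega x,Pz)+\lambda^2(\Omega'x,z-Pz)_0$$
satisfies $|l(z)|\le CK\|x\|\Phi_P(z)$. By (7) and (16),
$$|\Lambda(x,x'_j)-l(x-x'_j)|\le CK\lambda^{-1}\|x\|(\|x\|+\|x'_j\|).$$
Average over $j$, and use (8) and (9) for $x-\bar x$:
$$\operatorname*{avg}_j\Lambda(x,x'_j)\le CK\|x\|\Big(\|x-\bar x\|+\lambda^{-1}\|x\|+\lambda^{-1}\operatorname*{avg}_j\|x'_j\|\Big). \tag{18}$$

Let $(\xi,\xi')$ be an exchangeable pair in $X$. In (18) take $x=\xi$, and let the $x'_j$ be independent copies of $\xi'$ conditionally on $\xi$. Comparison with the Euclidean norm gives
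$$\|\bar x-\mathbb E(\xi'\mid\xi)\|_{L_2}\le\frac{9\lambda}{\sqrt{N-2}}\|\xi\|_{L_2}\le\lambda^{-1}\|\xi\|_{L_2}.$$
Taking expectations in (17) and (18), and using exchangeability, we obtain
$$\mathbb E\|\xi-\xi'\|^2\le C(\tau+K/\lambda)\|\xi\|_{L_2}^2+CK\|\xi\|_{L_2}\|\xi-\mathbb E(\xi'\mid\xi)\|_{L_2}.$$

Here $\lambda=\sqrt{3R_k}\to\infty$, while $K$ does not depend on $k$. So for all but finitely many $k$,
$$\mathbb E\|\xi-\xi'\|^2\le C\tau\|\xi\|_{L_2}^2+K_1\|\xi\|_{L_2}\|\xi-\mathbb E(\xi'\mid\xi)\|_{L_2} \tag{19}$$
holds in $X_k$, with $K_1$ independent of $k$. After increasing $K_1$, it also holds for the remaining $k$, by the Euclidean identity $\mathbb E\|\xi-\xi'\|_0^2=2\,\mathbb E(\xi,\xi-\mathbb E(\xi'\mid\xi))_0$.

The coordinates $(\xi_k,\xi'_k)$ of an exchangeable pair in $E$ are exchangeable, and Jensen's inequality gives
$$\|\xi_k-\mathbb E(\xi'_k\mid\xi_k)\|_{L_2}\le\|\xi_k-\mathbb E(\xi'_k\mid\xi)\|_{L_2}.$$
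Summing over $k$ with the Cauchy–Schwarz inequality proves (19) in $E$. Since $\tau$ is arbitrary, (14) follows, and Lemma 5 gives a stable selector. ∎

We note a consequence for monotone operators. By Pisier's theorem [4], a uniformly convex norm can always be replaced by one whose modulus is of power type. Uniformly monotone operators admit no such improvement. For $\omega(\varepsilon)=1/\log(2+1/\varepsilon)$, the ball of the space in Theorem 3 carries a bounded uniformly monotone operator. It carries none with $\theta(r)=cr^q$, since by (15) such an operator would give a Hölder selector. For the same reason, the balls of the spaces in Theorem 1 and the Corollary carry no bounded uniformly monotone operator at all.
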